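# Optimal generalization error bounds of graph embedding in spaces of variable curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph embedding represents $n$ entities by points of a metric space and is trained on $S$ labelled couples of entities. For a general metric space, the known radius-free generalization bound needs $S$ of order $n^2$, which is the number of all couples. Better bounds rely on an explicit formula for the distance or on a small radius. We determine what the dimension and the curvature alone imply for simply connected complete manifolds of nonpositive curvature. There are three regimes. If the curvature lies between two fixed negative constants, the sample complexity is $\Theta(n)$ in every fixed dimension. If the curvature is only nonpositive, it is $\Theta(n^{4/3})$ in dimension two and $\Theta(n^2)$ in every higher dimension. These orders involve no logarithmic factor and no bound on the radius. The upper bounds hold even when the whole Riemannian metric is learned from the data, and each lower bound holds in one fixed manifold known to the learner. We also obtain fast rates that match up to logarithms. In particular, the fast rate $n^2/S$ of Suzuki et al. (2023) is optimal in a single negatively curved three-dimensional manifold.

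## 1. Introduction

Graph embedding places the vertices of a graph in a *representation space* so that related vertices are close and unrelated ones are far apart. The choice of space matters. Hyperbolic space suits hierarchical data (Nickel and Kiela, 2017), and graphs whose structure varies from one region to another have motivated matrix manifolds, manifolds of heterogeneous curvature, and metrics parametrized by neural networks (Cruceru et al., 2021; Di Giovanni et al., 2022; Lou et al., 2020). A richer geometry fits more graphs, so one needs to know how much additional data it requires.

Suzuki et al. (2023) gave a generalization bound for an arbitrary compact representation space. They treat the $\binom n2$ distances as free parameters. Under bounded label noise this gives an excess risk of order $n^2/S$, independently of the radius. Their paper ends by observing that the argument discards nearly all of the geometry, and that keeping it might give a better bound.

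Two obstacles arise when the curvature is not constant.

- **The distance has no formula.** In Euclidean and hyperbolic space, one can count sign patterns of polynomials in the coordinates. A general Riemannian metric has infinitely many degrees of freedom.
- **Covering the space is wasteful.** The resulting bound grows with the radius, and it does not account for learning the metric.

We answer the question for Hadamard manifolds, the standard class containing Euclidean space, hyperbolic space, their products, and the manifolds of positive definite matrices. Our contributions are as follows.

- We determine the number of samples needed for a fixed small excess risk.

| Sectional curvature | Dimension $2$ | Fixed dimension $D\ge3$ |
|---|---|---|
| between $-\kappa^2$ and $-1$ | $\Theta(n)$ | $\Theta(n)$ |
| nonpositive | $\Theta(n^{4/3})$ | $\Theta(n^2)$ |

- We determine the minimax excess risk up to constants in the second row, and in the first row for $D\le4$. Under bounded noise, we determine it up to a factor $\log^2n$ in all cases.
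- We show that the rate $\sqrt{n/S}$ fails in the first row when $D\ge8$ and labels are real-valued, however close $\kappa>1$ is to $1$.

Section 2 sets up the problem, and Section 3 states the risk bounds. Section 4 gives examples. Section 5 states the combinatorial results behind the bounds. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the appendices.

## 2. Preliminaries

**Notation.** The entity set is $V=\{1,\dots,n\}$ with $n\ge4$, and $\mathcal X$ is the set of its two-element subsets, called *couples*. We regard a set of couples as a graph on $V$. We write $\operatorname{clip}(t)=\max\{-1,\min\{t,1\}\}$ and $t_+=\max\{t,0\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $D$ and $\kappa$ and may change from line to line.

### 2.1 Representation spaces and hypotheses

A *Hadamard manifold* is a smooth, complete, simply connected Riemannian manifold whose sectional curvature satisfies $\sec\le0$. It is diffeomorphic to $\mathbb R^D$, and all its geodesics minimize length. Let $\mathcal H_D$ be the class of $D$-dimensional Hadamard manifolds. For $\kappa\ge1$, let $\mathcal P_{D,\kappa}$ be the subclass with *pinched* curvature $-\kappa^2\le\sec\le-1$. Hyperbolic space $\mathbb H^D$ is the case $\kappa=1$.

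A manifold $M$, a representation map $w:V\to M$ and a threshold $\theta\ge2$ define the hypothesis
$$f_{M,w,\theta}(\{u,v\})=\operatorname{clip}\big(d_M(w_u,w_v)-\theta\big).$$
This is the clipped distance hypothesis of Suzuki et al. (2023). The condition $\theta\ge2$ keeps the margin band $[\theta-1,\theta+1]$ away from zero.

For a class $\mathcal M$ of manifolds, $\mathcal F(\mathcal M)$ is the set of these hypotheses over all $M\in\mathcal M$, $w$ and $\theta$. Thus $\mathcal F(\{M\})$ describes embedding in a fixed space, and $\mathcal F(\mathcal M)$ describes learning the space too.

### 2.2 Data, loss function and risks

The data are $S$ independent draws $(x,y)$ from a distribution $P$ on $\mathcal X\times[-1,1]$. The *risk* of $f:\mathcal X\to[-1,1]$ is $R(f)=\mathbb E|y-f(x)|$. For *binary* labels $y=\pm1$, where $+1$ means dissimilar, the loss equals the hinge loss $1-yf(x)$.

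A *learner* maps the data to an arbitrary function $\hat f:\mathcal X\to[-1,1]$. Its *excess risk* is $R(\hat f)-\inf_{f\in\mathcal F(\mathcal M)}R(f)$. An *$\epsilon$-ERM* outputs a member of $\mathcal F(\mathcal M)$ whose empirical risk is within $\epsilon$ of the infimum. A *Bayes function* minimizes $R$ over all functions.

We say that $P$ has *noise margin* $\xi$ if its labels are binary and some $f^*\in\mathcal F(\mathcal M)$ satisfies $P(y=f^*(x)\mid x)\ge(1+\xi)/2$ almost surely. Such an $f^*$ is a Bayes function.

## 3. Optimal rates of the generalization error

**Assumption 1.** The class $\mathcal M$ and the number $\Lambda$ are given by one of the following.

- **(M1)** $\mathcal M=\mathcal P_{D,\kappa}$ with $D\ge2$, and $\Lambda=n$.
- **(M2)** $\mathcal M=\mathcal H_2$, and $\Lambda=n^{4/3}$.
- **(M3)** $\mathcal M=\mathcal H_D$ with $D\ge3$, and $\Lambda=n^2$.

**Theorem 1.** *Under Assumption 1 there is a manifold $M^*\in\mathcal M$, independent of $n$ and $S$, for which the following hold.*

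*(i) In case (M1), assume for this part that $D\le4$. For every $P$, with probability at least $1-\delta$, every $\epsilon$-ERM has excess risk at most*
$$C\sqrt{\frac{\Lambda+\log(1/\delta)}{S}}+\epsilon .$$

*(ii) For every learner there is a distribution with binary labels, and with a Bayes function in $\mathcal F(\{M^*\})$, on which the expected excess risk is at least $c\min\{1,\sqrt{\Lambda/S}\}$.*

*(iii) Let $0<\xi\le1/2$. Some learner has expected excess risk at most*
$$\frac{C\Lambda\log^2n}{\xi S}$$
*on every distribution with noise margin $\xi$. If $S\ge\Lambda/\xi^2$, every learner has expected excess risk at least $c\Lambda/(\xi S)$ on some such distribution with a Bayes function in $\mathcal F(\{M^*\})$.*

*One can take $M^*=\mathbb H^D$ in case (M1), and a manifold with $-1\le\sec<0$ in the other two cases.*

Under pinched curvature the sample complexity stays linear in higher dimensions, but its dependence on the accuracy changes.

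**Theorem 2.** *Assume (M1) with $D\ge5$, and let $S\ge n$.*

*(i) For every $P$, with probability at least $1-\delta$, every $\epsilon$-ERM has excess risk at most*
$$C\Big(\frac nS\Big)^{2/(D-1)}\log^{5/2}\frac{eS}{n}+C\sqrt{\frac{\log(1/\delta)}S}+\epsilon .$$

*(ii) If $\kappa>1$ and $S\le n^2$, every learner has expected excess risk at least $c\,(n/S)^{3/(D-1)}$ on some distribution with labels in $[-1,1]$.*

**Remark 1.**

(a) The first term in Theorem 2(i) depends on $n$ and $S$ only through $S/n$. Together with Theorem 1, this proves the table in Section 1.

(b) The upper bounds allow the manifold to be learned, while the lower bounds in Theorem 1 use one known manifold. Learning the metric therefore needs the same order of samples as embedding in the worst fixed member of the class.

(c) For each $n$, the lower bounds in Theorem 1 use one threshold and a compact ball of $M^*$. In cases (M2) and (M3), its radius grows with $n$. This is unavoidable: in a fixed manifold with $\sec\ge-1$, a covering argument shows that $O(nR)$ samples give fixed accuracy in a ball of radius $R\ge1$.

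## 4. Examples

### 4.1 A learned metric on the Poincaré disk

Suppose that a neural network outputs a complete smooth metric on the disk, subject to $-4\le\sec\le-1$, and that it is trained jointly with the representations. By Theorem 1(i), an empirical risk minimizer has excess risk $O(\sqrt{n/S})$. The proof bounds the Rademacher complexity, so it applies to every subclass. The constant depends neither on the size of the network nor on the radius. By Theorem 1(ii), the same order is already necessary for the standard hyperbolic metric.

### 4.2 A learned metric with a learned scale

Consider two extensions of embedding in $\mathbb H^D$. The first learns a global scale, so the curvature is an arbitrary negative constant. The second learns a perturbation of the metric that changes the curvature by at most one percent.

Each extension alone needs $O(n)$ samples. For the first, this follows from the sign-pattern bound recalled in Section 6. For the second, it follows from Theorems 1 and 2, with the curvature normalized to be at most $-1$.

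The two together need $\Theta(n^{4/3})$ samples when $D=2$ and $\Theta(n^2)$ when $D\ge3$. Indeed, the hard instances of Appendix D.2 are rescaled perturbations of this kind.

## 5. Core evaluation: shattering dimensions

A class $\mathcal F$ *$\gamma$-shatters* $H\subset\mathcal X$ if there are numbers $(r_e)_{e\in H}$ such that, for every $\sigma\in\{\pm1\}^H$, some $f\in\mathcal F$ satisfies
$$\sigma_e\,(f(e)-r_e)\ge\gamma\qquad\text{for all }e\in H.$$
The shattering is *exact* if equality can be achieved throughout. Let $\operatorname{fat}_\gamma(\mathcal F)$ be the largest size of a $\gamma$-shattered set. For $\pm1$-valued classes, $\operatorname{fat}_1$ is the VC dimension.

**Theorem 3 (pinched curvature).** *For $D\ge2$ and $0<\gamma\le1$,*
$$\operatorname{fat}_\gamma\big(\mathcal F(\mathcal P_{D,\kappa})\big)\le C\,n\,\gamma^{-(D-1)/2}\log^2(e/\gamma).$$

**Theorem 4 (surfaces).** *Let $\mathcal T$ be the class of functions on $\mathcal X$ that equal $-1$ when $d_M(w_u,w_v)\le\theta$ and $+1$ otherwise, over all $M\in\mathcal H_2$, $w:V\to M$ and $\theta>0$. The VC dimension of $\mathcal T$ is at most $Cn^{4/3}$.*

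**Theorem 5 (large shattered sets).**

*(i) For every $D\ge2$ there is $M^*\in\mathcal H_D$ with $-1\le\sec<0$ such that, for every $n$, the class $\mathcal F(\{M^*\})$ $1$-shatters a set of at least $cn^{4/3}$ couples if $D=2$, and of $\lfloor n/2\rfloor^2$ couples if $D\ge3$.*

*(ii) Let $\kappa>1$, and let $k$ be an integer with $1\le k\le n/2$. Then $\mathcal F(\mathcal P_{D,\kappa})$ exactly $\gamma$-shatters a set of at least $nk/4$ couples, for some $\gamma\ge ck^{-3/(D-1)}$.*

**Remark 2.** Before rescaling, the instances in Theorem 5(i) have curvature arbitrarily close to $-1$. Hence, for any $\kappa>1$, the threshold classifiers on $\mathcal P_{D,\kappa}$ have VC dimension $\Theta(n^{4/3})$ if $D=2$ and $\Theta(n^2)$ if $D\ge3$. Theorem 3 therefore depends on the margin and cannot come from a VC bound for these classifiers.

## 6. Related work and comparison

**Graph embedding.** Suzuki et al. (2021) bounded the generalization error in Euclidean and hyperbolic balls, with exponential dependence on the radius $R$ in the hyperbolic case. For our hypotheses, the bounds of Suzuki et al. (2023) are of order $nR/\sqrt S$ in general and $n^2/(\xi S)$ under noise margin $\xi$. Theorem 1(iii) shows that the latter is the best possible radius-free bound, even for balls in one smooth three-manifold. Up to logarithms, it improves that bound by a factor $n^{2/3}$ on Hadamard surfaces and by a factor $n$ under pinched curvature.

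**Explicit distances.** Counting sign patterns with Warren's theorem gives bounds for low-rank matrices (Srebro et al., 2004) and for comparisons of $\ell_p$ distances (Alon et al., 2024). The same count gives VC dimension $O(nD)$ for distance thresholds in constant curvature, since these are quadratic inequalities in $O(nD)$ variables. Arvanitakis et al. (2026) obtain an optimal dimension-free bound, linear in $n$, for Euclidean triplets with a margin. These arguments all use the formula for the distance.

**General metrics.** Do et al. (2026) study the VC dimension of metric balls. They show that in dimension at least three, a conformal change can make it arbitrarily large. This is the closest precedent for our quadratic lower bound. Our construction also uses conformal changes, and it keeps the curvature arbitrarily close to constant. Fefferman et al. (2020) reconstruct a compact manifold from noisy distances between randomly sampled points, whereas our representations and sampling distribution are arbitrary. Bonk and Schramm (2000) embed pinched Hadamard manifolds in a rescaled hyperbolic space with bounded additive error. That error may exceed the margin, so it does not yield Theorem 3.

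**Borrowed techniques.** The sums over scales in Appendix B follow the embedding of Assouad (1983); see also Har-Peled and Mendel (2006). Routing paths through a sparse set of portals is a standard device (Arora, 1998). The exponent $4/3$ is that of Szemerédi and Trotter (1983), and using cuttings together with duality is standard in incidence geometry. Fox et al. (2024) perturb point–line incidences to obtain $2^{\Omega(n^{4/3})}$ intersection graphs of pseudo-segments, and they also bound the number of such graphs from above. Appendix D.2 realizes the perturbation idea by a Riemannian metric.

## 7. Discussion on proof and future work

The lower bounds rest on one observation: if a geodesic has a stretch that no other relevant geodesic approaches, its length can be changed independently. In dimension three, one can arrange order $n^2$ such geodesics of almost equal length. On a surface, the condition of almost equal length becomes a point–line incidence, which gives $n^{4/3}$.

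Under pinched curvature, these independent changes are too small to cross a fixed margin. The proof of Theorem 3 stores the geometry along the path from a base point to $w_u$ in a number of real variables that does not depend on $n$ or on the radius. Cubic polynomials in these variables recover every relevant distance approximately. Warren's theorem then applies, although the metric is not algebraic.

Several questions remain open. For $D\ge6$, the rate exponents in our upper and lower bounds differ. We have not optimized the dependence of the constants on $D$ and $\kappa$, and we give no efficient algorithm. We also do not know whether $n^{4/3}$ remains correct for metrics on the plane with no curvature assumption.

---

# Appendices

Throughout, $m=D-1$.

## A. Proofs of Theorems 1 and 2

### A.1 Upper bounds

Write $\mathcal F=\mathcal F(\mathcal M)$. With independent uniform signs $\sigma_i$, let
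$$\operatorname{Rad}_S(\mathcal F)=\max_{x_1,\dots,x_S}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1S\sum_i\sigma_if(x_i).$$
We use four standard facts about $[-1,1]$-valued classes. Here $N_2$ is the largest $L_2(\mu)$ covering number over probability measures $\mu$, and $N_\infty$ is the covering number in the supremum norm on $\mathcal X$.

- **(F1)** With probability at least $1-\delta$, every $\epsilon$-ERM has excess risk at most $4\operatorname{Rad}_S(\mathcal F)+C\sqrt{\log(2/\delta)/S}+\epsilon$. This follows from symmetrization, contraction and McDiarmid's inequality.
- **(F2)** For $0\le a\le1$, Dudley's bound gives $\operatorname{Rad}_S(\mathcal F)\le4a+CS^{-1/2}\int_a^1\sqrt{\log N_2(\mathcal F,\gamma)}\,d\gamma$. A $\pm1$-valued class of VC dimension $v$ has $\operatorname{Rad}_S\le C\sqrt{v/S}$.
- **(F3)** $\log N_2(\mathcal F,\gamma)\le C\operatorname{fat}_{c\gamma}(\mathcal F)\log(2/\gamma)$ (Mendelson and Vershynin, 2003).
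- **(F4)** $\log N_\infty(\mathcal F,1/2)\le C\,(1+\operatorname{fat}_{c}(\mathcal F))\log^2|\mathcal X|$ (Alon et al., 1997).

In case (M1), Theorem 3, (F2) and (F3) give
$$\operatorname{Rad}_S(\mathcal F)\le4a+C\sqrt{\frac nS}\int_a^1\gamma^{-m/4}\log^{3/2}(e/\gamma)\,d\gamma .$$
For $m\le3$, take $a=0$; the integral converges. For $m\ge4$, take $a=(n/S)^{2/m}$ and use $\int_a^1\gamma^{-m/4}d\gamma\le a^{1-m/4}\log(1/a)$.

In case (M2), the identity
$$\operatorname{clip}(d-\theta)=\frac12\int_{\theta-1}^{\theta+1}\operatorname{sign}(d-s)\,ds$$
puts $\mathcal F$ in the convex hull of $\mathcal T$. Theorem 4 then gives $\operatorname{Rad}_S(\mathcal F)\le C\sqrt{n^{4/3}/S}$.

In case (M3), the Cauchy–Schwarz inequality gives $\operatorname{Rad}_S(\mathcal F)\le\sqrt{|\mathcal X|/S}$. By (F1), Theorems 1(i) and 2(i) follow.

For the upper bound in Theorem 1(iii), note that $\operatorname{fat}_c(\mathcal F)\le C\Lambda$ in all three cases. In case (M2), this holds because a $\gamma$-shattered set $H$ forces $\operatorname{Rad}_{|H|}(\mathcal F)\ge\gamma$. Take the signs of the functions in the cover from (F4), breaking ties arbitrarily. They form a class $\mathcal G$ with $\log|\mathcal G|\le C\Lambda\log^2n$, and one of its members equals $f^*$ almost surely.

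The learner minimizes the empirical risk over $\mathcal G$. If $g\in\mathcal G$ has excess risk $z$, the difference between the losses of $g$ and $f^*$ has variance at most $2z/\xi$. By Bernstein's inequality, the empirical risk of $g$ is at most that of $f^*$ with probability at most $e^{-c\xi zS}$. A union bound and integration over $z$ bound the expected excess risk by $C(1+\log|\mathcal G|)/(\xi S)$.

### A.2 Lower bounds

We use the usual hypercube argument; compare Massart and Nédélec (2006).

**Lemma 6.** *Suppose that $\mathcal F$ exactly $\gamma$-shatters $H$. Let $H'\subset H$, $0<\xi\le1/2$ and $p\le1/(4\xi^2S)$. Suppose that the couple $x$ lies in $H$ and takes each value in $H'$ with probability $p$. Given $x=e$, let the label be $r_e+\gamma\sigma_e$ with probability $(1+\xi)/2$ and $r_e-\gamma\sigma_e$ otherwise. Then every learner has expected excess risk at least $|H'|p\xi\gamma/6$ for some $\sigma\in\{\pm1\}^H$.*

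*Proof.* The hypothesis with values $r_e+\gamma\sigma_e$ is a Bayes function. A prediction $t$ with $\sigma_e(t-r_e)\le0$ has conditional excess loss at least $\xi\gamma$.

Changing $\sigma_e$ for one $e\in H'$ changes the law of the sample by Kullback–Leibler divergence
$$Sp\,\xi\log\frac{1+\xi}{1-\xi}\le3Sp\xi^2\le\frac34 .$$
By Pinsker's inequality, the total variation distance is less than $2/3$. So for uniformly random $\sigma$, we have $\sigma_e(\hat f(e)-r_e)\le0$ with probability at least $1/6$. Sum over $e\in H'$. ∎

A $1$-shattering is exact, with $r_e=0$, so it gives binary labels. In every Hadamard manifold, a matching of size $\lfloor n/2\rfloor$ is $1$-shattered: put each matched couple at distance $\theta\pm1$. Together with Theorem 5(i), this gives in each case a set $H$, $1$-shattered by $\mathcal F(\{M^*\})$, with $\max\{2,c\Lambda\}\le|H|\le\Lambda$.

For Theorem 1(ii), take $H'=H$, $p=1/|H|$ and $\xi=\frac12\min\{1,\sqrt{|H|/S}\}$.

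For Theorem 1(iii), let $H'$ omit one couple of $H$. Take $p=1/(4\xi^2S)$, and put the remaining probability on the omitted couple.

For Theorem 2(ii), apply Theorem 5(ii) with $k=\lceil S/(4n)\rceil$. Then $|H|\ge S/16$ and $\gamma\ge c(n/S)^{3/m}$. Take $H'=H$, $p=1/|H|$ and $\xi=1/8$. ∎

## B. Proof of Theorem 3

Let $H$ be $\gamma$-shattered with witnesses $r_e$. After discarding at most half of its edges, we may assume that $H$ is bipartite, and we fix the two sides. We may also assume $|H|\ge n$.

For each $\sigma\in\{\pm1\}^H$, choose a triple $(M,w,\theta)$ realizing it. Since $|r_e|\le1-\gamma$, the clipping can be removed:
$$\sigma_e\big(d(w_u,w_v)-\theta-r_e\big)\ge\gamma\qquad\text{for }e=\{u,v\}\in H.\tag{1}$$
We will attach to the triple a finite record that determines $\sigma$, and then count the records.

Put $\eta=c_0\gamma$ and $L=\lceil2\log(1/\eta)\rceil$. The small constant $c_0$ is chosen last, and no constant in B.1–B.4 depends on it.

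### B.1 Geometric facts

Fix $o\in M$. Write $|x|=d(o,x)$, and define
$$(x|y)=\tfrac12\big(|x|+|y|-d(x,y)\big),\qquad \rho(x,y)=e^{-(x|y)}.$$
Then
$$d(x,y)=|x|+|y|+2\log\rho(x,y),\qquad e^{-|x|}\le\rho(x,y)\le1.\tag{2}$$
Since $\sec\le-1$, the manifold is a CAT($-1$) space. Theorem 5.1 of Nica and Špakula (2016) states that in such a space
$$\rho(x,y)\le\rho(x,z)+\rho(z,y)\qquad\text{for all }x,y,z.\tag{3}$$
We write $u$ for $w_u$ in the expressions $|u|$, $(u|v)$, $\rho(u,v)$ and $d(u,v)$.

By volume comparison, for fixed $a,b>0$, an $a$-separated set has a bounded number of points in any ball of radius $b$. We call this *bounded packing*.

**Lemma 7 (portals).** *There is a set $\Pi\subset M$ with at most $C\eta^{-m/2}$ points in every unit ball such that, for all $x,y\in M$, some $z\in\Pi$ satisfies*
$$\big||z|-(x|y)\big|\le3,\qquad d(x,z)+d(z,y)\le\max\{d(x,y),1\}+C\eta .$$

*Proof.* Let $s=1/20$, and take a maximal $s$-separated subset of $M$. On the sphere of radius $2s$ about each of its points, take a maximal $(s\sqrt\eta/2)$-separated set. Let $\Pi$ be the union of these sets. By Rauch comparison, each sphere is a $C$-Lipschitz image of a Euclidean $m$-sphere of radius $2s$, so it carries at most $C\eta^{-m/2}$ points. Bounded packing gives the stated density.

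For $q$ on the segment $[x,y]$, we have $(x|q)+(q|y)=|q|+(x|y)$. By continuity, we can choose $q$ with $(x|q)=(q|y)$. The bound $(x|q)\le|q|$ and inequality (3) then give
$$(x|y)\le|q|\le(x|y)+2\log2 .$$
It therefore suffices to find $z$ within distance $1$ of $q$.

If $d(x,y)<6s$, take any $z\in\Pi$ within $3s$ of $q$. Then $d(x,z)+d(z,y)\le12s\le1$.

Otherwise, $[x,y]$ has a subsegment of length $4s$ that comes within $s$ of $q$ and stays at least $s$ from both $x$ and $y$. Its first endpoint is within $s$ of the centre of one of the spheres, so it crosses that sphere at some point $z_0$. Choose $z\in\Pi$ within $s\sqrt\eta/2$ of $z_0$. The function $d(x,\cdot)+d(\cdot,y)$ attains its minimum $d(x,y)$ at $z_0$. By Hessian comparison, its Hessian is at most $2\kappa\coth(\kappa s/2)$ on the ball of radius $s/2$ about $z_0$. Taylor's theorem finishes the proof. ∎

### B.2 Storing all scales in a few numbers

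Call a sequence $\phi=(\phi_t)_{t\in\mathbb Z}$ of functions $V\to[0,C]$ *regular* if only finitely many of them are nonzero and
$$|\phi_t(u)-\phi_t(v)|\le Ce^t\rho(u,v)\qquad\text{for all }t,u,v.\tag{4}$$
For each residue $j$ modulo $L$, define
$$X^{\phi,j}_u=\sum_{t\equiv j}e^{-t/2}\phi_t(u).$$

**Lemma 8.** *If $\phi$ is regular, then $|X^{\phi,j}_u-X^{\phi,j}_v|\le C\sqrt{\rho(u,v)}$. Moreover, for $t\equiv j$,*
$$\Big|e^{t/2}\big(X^{\phi,j}_u-X^{\phi,j}_v\big)-\big(\phi_t(u)-\phi_t(v)\big)\Big|\le C\eta\,\big(1+e^t\rho(u,v)\big).$$

*Proof.* The term of index $t'$ in the difference is at most $Ce^{-t'/2}\min\{1,e^{t'}\rho(u,v)\}$ in absolute value. Summing over all integers $t'$ gives the first claim. For the second, use the first entry of the minimum when $t'\ge t+L$ and the second when $t'\le t-L$. Both sums are geometric with ratio $e^{-L/2}\le\eta$. ∎

The next lemma lets us recover individual values from such differences.

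**Lemma 9 (separation).** *There are regular $[0,1]$-valued sequences $\psi^1,\dots,\psi^{q_0}$, with $q_0$ a constant, that have the following property. For every edge of $H$, written in either order as $(u,v)$, and for $t=\lfloor(u|v)\rfloor$, some $i$ has $\psi^i_t(u)=1$ and $\psi^i_t(v)=0$.*

*Proof.* Set all functions to zero unless $0\le t\le\max_u|u|$. For such $t$, put $T=t+5$. Call $u$ *shallow* if $|u|<T$, and *deep* otherwise. If $u$ or $v$ is shallow, then $\rho(u,v)\ge e^{-T}$ by (2), so (4) holds automatically for that pair.

The first two functions are the indicators of the shallow vertices on each side of $H$. They handle every edge $(u,v)$ with $u$ shallow.

For the others, take a maximal $1$-separated subset of the sphere $\{|x|=T\}$. By bounded packing, it can be coloured with a constant number of colours so that distinct points of one colour are more than $12$ apart. For a colour $i$, let $\psi^i_t$ vanish on shallow vertices. On deep vertices, let it be the truncation to $[0,1]$ of
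$$2-e^{T-1}\min_{p\text{ of colour }i}\rho(p,u).$$
Here and below, an empty minimum is $+\infty$. Condition (4) follows from (3).

Let $u$ be deep. Some point $p$ of the separated set is within $1$ of the point where $[o,w_u]$ meets the sphere. Then $(p|u)\ge T-\frac12$, so $\psi_t^i(u)=1$ for the colour $i$ of $p$.

Suppose that $\psi^i_t(v)>0$. Then some $p'$ of colour $i$ has $\rho(p',v)<2e^{1-T}$. By (3),
$$\rho(p,p')\le3e^{1-T}+e^{-t}\le2e^{-t}.$$
By (2), $d(p,p')\le10+2\log2<12$, so $p=p'$. But then $\rho(u,v)<3e^{1-T}<e^{-t-1}$, which contradicts $(u|v)<t+1$. ∎

### B.3 Local distance tables

**Lemma 10.** *Fix a positive integer $A$, and allow constants to depend on it. There are functions $B^l_t:V\to[0,C]$, for $t\in\mathbb Z$ and $1\le l\le\lceil C\eta^{-m/2}\rceil$, that satisfy (4) and the following. Whenever $|t-(u|v)|\le A$,*
$$0\le\min_l\big(B^l_t(u)+B^l_t(v)\big)-\beta\le\big(1-d(u,v)\big)_++C\eta,$$
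*where $\beta=2\big(t-(u|v)\big)+2A+6$.*

*Proof.* Put $U=4A+6$, so that $\beta\le U$, and put $U'=2A+6+2\log(2e^{U/2}+e^A)$. By Lemma 7 and bounded packing, $\Pi$ can be coloured with $\lceil C\eta^{-m/2}\rceil$ colours so that distinct points of one colour are more than $U'$ apart.

Let $\Pi_t=\{z\in\Pi:\ ||z|-t|\le A+3\}$. For $z\in\Pi_t$, set
$$b_t(z,u)=d(z,u)-|u|+t+A+3=|z|+t+A+3+2\log\rho(z,u).$$
This is nonnegative by the triangle inequality. By (2) and (3),
$$|b_t(z,u)-b_t(z,v)|\le2e^{|z|}\rho(u,v).$$
Let $B^l_t(u)$ be the minimum of $U$ and of the values $b_t(z,u)$ over $z\in\Pi_t$ of colour $l$. These functions satisfy (4).

For every $z\in\Pi_t$,
$$b_t(z,u)+b_t(z,v)=\beta+d(u,z)+d(z,v)-d(u,v).\tag{5}$$
The portal given by Lemma 7 lies in $\Pi_t$, which proves the upper bound.

For the lower bound, fix $l$. If $B_t^l(u)$ or $B_t^l(v)$ equals $U$, their sum is at least $\beta$. Otherwise the two minima are attained at points $z,z'$ of colour $l$, and both $\rho(z,u)$ and $\rho(z',v)$ are at most $e^{U/2-t}$. By (3), $\rho(z,z')\le(2e^{U/2}+e^A)e^{-t}$. By (2), $d(z,z')\le U'$. Hence $z=z'$, and (5) applies. ∎

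### B.4 The record

Write $|u|-\theta/2=2k_u+s_u$, with $k_u\in\mathbb Z$ and $0\le s_u<2$. For an edge $e=\{u,v\}$ with $u<v$, put $t_e=k_u+k_v$. Then
$$d(u,v)-\theta=s_u+s_v+2\big(t_e-(u|v)\big).\tag{6}$$
Put $a_u=e^{k_u/2}$, so that $a_ua_v=e^{t_e/2}$, and define
$$Z^{\phi,j}_e=a_ua_v\big(X^{\phi,j}_u-X^{\phi,j}_v\big),\qquad Y_e=\max_{i,j}\big|Z^{\psi^i,j}_e\big| .$$
For small $c_0$, Lemmas 8 and 9 give a constant $C_1\ge1$ with
$$\tfrac12\,e^{(t_e-(u|v))/2}\le Y_e\le C_1\,e^{(t_e-(u|v))/2}.\tag{7}$$
The lower bound is the second part of Lemma 8 at $t=\lfloor(u|v)\rfloor$.

Apply Lemma 10 with $A=\lceil2\log(20C_1)\rceil$. Let $\Phi$ be the list consisting of the sequences $\psi^i$ and all the products
$$\phi^{i,h,l}_t=\psi^i_{t+h}\,B^l_t,\qquad h\in\{-A,\dots,A\}.$$
These sequences are regular. Their index set does not depend on $(M,w,\theta)$, and $|\Phi|\le C\eta^{-m/2}$.

Let $G$ consist of $\pm3C_1$, $\pm1/20$, and the multiples of $\eta$ in $[-C_2,C_2]$, where $C_2$ is a sufficiently large constant. The *record* has two parts:

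1. the values $k_u\bmod L$ and $\lfloor s_u/\eta\rfloor$, for all $u\in V$;
2. the signs of $Z^{\phi,j}_e-g$, for all $e\in H$, $\phi\in\Phi$, $g\in G$ and residues $j$.

We show how to recover $\sigma_e$ from the record. The record tells us which of three cases holds.

*Case 1: $Y_e>3C_1$.* By (6) and (7), $d(u,v)-\theta>1$, so $\sigma_e=+1$.

*Case 2: $Y_e<1/20$.* In the same way, $d(u,v)-\theta<-1$, so $\sigma_e=-1$.

*Case 3: $1/20\le Y_e\le3C_1$.* Write $t=t_e$. By (7), $|t-(u|v)|\le A$. The first part of the record gives $j=t\bmod L$. By Lemma 8, the numbers $Z_e^{\phi,j}$ are bounded by a constant, which fixes $C_2$. The second part of the record therefore gives $\phi_t(u)-\phi_t(v)$ to within $C\eta$, for every $\phi\in\Phi$.

Since $B^l_t\ge0$ and $0\le\psi^i\le1$, Lemma 9 gives
$$B^l_t(u)=\max_{i,h}\big(\phi^{i,h,l}_t(u)-\phi^{i,h,l}_t(v)\big),$$
and the same holds with $u$ and $v$ exchanged. So the record gives both tables $(B_t^l(u))_l$ and $(B_t^l(v))_l$ to within $C\eta$. By Lemma 10 and (6), it determines a number $\hat d_e$ with
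$$d(u,v)-\theta-C\eta\le\hat d_e\le\max\{d(u,v),1\}-\theta+C\eta .$$
Choose $c_0$ so that $C\eta<\gamma$. If $\sigma_e=+1$, then (1) gives $\hat d_e>r_e$. If $\sigma_e=-1$, then (1) and the bound $1-\theta\le-1\le r_e-\gamma$ give $\hat d_e<r_e$.

### B.5 Counting records

We use Warren's bound (Warren, 1968), in the form given by Goldberg and Jerrum (1995). For $\mu\ge\nu$, a list of $\mu$ real polynomials of degree at most $3$ in $\nu$ variables has at most $(24e\mu/\nu)^\nu$ sign vectors in $\{-,0,+\}^\mu$.

Regard the $a_u$ and $X_u^{\phi,j}$ as $\nu=n(1+|\Phi|L)$ free variables. The second part of the record is a sign vector of $\mu=|H||\Phi|L|G|$ fixed cubic polynomials, and $|G|\le C/\eta$. The first part takes at most $(3L/\eta)^n$ values. Since the record determines $\sigma$,
$$2^{|H|}\le\Big(\frac{C|H|}{n\eta}\Big)^{Cn|\Phi|L}.$$
Thus $x=|H|/n$ satisfies $x\le C|\Phi|L\log(Cx/\eta)$. It follows that
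$$x\le C|\Phi|L\log(|\Phi|L/\eta)\le C\eta^{-m/2}L^2,$$
which is the claimed bound. ∎

## C. Proof of Theorem 4

Fix $M\in\mathcal H_2$, $w$ and $\theta$. For $u\in V$, consider the disk of radius $\theta$ about $w_u$ and its boundary circle.

### C.1 The arrangement of circles

*Circles with distinct centres $a,b$ meet in at most two points.* At a critical point of $d(b,\cdot)$ on the circle about $a$, the gradients of $d(a,\cdot)$ and $d(b,\cdot)$ are parallel. Such a point lies on the geodesic line through $a$ and $b$. That line meets the circle in exactly two points, so $d(b,\cdot)$ is strictly monotone on each of the two remaining arcs. The same argument shows that the circles are tangent only if $d(a,b)=2\theta$.

*Disjoint circles bound disjoint disks.* Extend the geodesic from $b$ through $a$ by length $\theta$. Its endpoint is in the disk about $a$ and outside the disk about $b$. Hence the disks cannot be nested.

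*We may assume general position.* Increase $\theta$ slightly, so that no distance equals $\theta$ and the classifier is unchanged. Then move the centres slightly, one at a time, avoiding finitely many points and circles. Afterwards the centres are distinct, no centre lies on a circle, no two circles are tangent, and no three share a point.

For $T\subset V$, let $\mathcal Z(T)$ be the family of sets $\{v\in T:d(z,w_v)<\theta\}$, where $z$ ranges over the points lying on none of the circles of $T$.

**Lemma 11.** *Let $|T|=k\ge1$. Then $|\mathcal Z(T)|\le2k^2$. As $(M,w,\theta)$ varies, $\mathcal Z(T)$ takes at most $e^{Ck^2}$ values.*

*Proof.* An arrangement of $k$ Jordan curves that pairwise cross at most twice has at most $k^2-k+2$ faces. This proves the first claim.

Disks in different connected components of the arrangement are disjoint, so $\mathcal Z(T)$ is the union of the families of the components. There are at most $k^k$ partitions of $T$ into components.

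A component with $j\ge2$ circles is a connected planar map with at most $2j^2$ edges. There are at most $12^E$ rooted planar maps with $E$ edges (Tutte, 1963). Mark the outer face, and label one edge of each circle by its index; there are $e^{O(j\log j)}$ ways to do this. Each circle is recovered by going straight at every vertex, and this determines which faces it encloses. Multiplying over the components proves the second claim. ∎

Say that $u$ *splits* $T$ if the disk about $w_u$ contains some but not all of the points $w_v$ with $v\in T$.

**Lemma 12.** *The set $V$ has a partition into $O(n^{2/3})$ groups of size $O(n^{1/3})$, each of which is split by $O(n^{2/3})$ vertices.*

*Proof.* We use the cutting lemma (Chazelle and Friedman, 1990; de Berg and Schwarzkopf, 1995). Given $N$ $x$-monotone arcs in the plane that pairwise meet at most twice, and $1\le r\le N$, the plane is covered by the closures of $O(r^2)$ connected open cells, each meeting at most $N/r$ arcs.

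Choose a ball containing all the disks, and a point $o$ outside it. By convexity of the distance, the ball lies in the open sector of directions from $o$ within angle $\pi/2$ of its centre. Polar coordinates identify this sector with a plane, with the angle as the $x$-coordinate.

If a geodesic line through $o$ is tangent to a circle, strict convexity of the squared distance shows that it meets the disk only at the point of tangency. The disk then lies on one side of the line. So the angle has exactly two critical points on each circle, and each circle consists of two $x$-monotone arcs.

Apply the cutting lemma with $r=n^{1/3}$, and assign each $w_v$ to a cell whose closure contains it. No $w_v$ lies on a circle, so a circle that separates two points assigned to one cell must meet that cell. Finally, divide the points of each cell into as few groups of size at most $\lceil n^{1/3}\rceil$ as possible. ∎

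### C.2 Counting labellings of a shattered set

Let $H$ be shattered by $\mathcal T$, and fix an orientation of its edges. By Lemma 12, there is an integer $N$ of order $n^{4/3}$ that bounds the number of pairs $(u,T)$ in which $u$ splits the group $T$. We may assume $|H|\ge N$. Describe a labelling of $H$ by the following data.

1. **The partition into groups.** There are at most $n^n$ choices. Let $T_0$ consist of the least element of each group.

2. **The family $\mathcal Z(T_0)$, and the family $\mathcal Z(T)$ of each group $T$.** Since $|T_0|^2+\sum_T|T|^2=O(N)$, Lemma 11 leaves $e^{O(N)}$ choices.

3. **For each $u$, the set $\{v\in T_0:d(w_u,w_v)<\theta\}$.** It belongs to $\mathcal Z(T_0)$, so there are at most $(2n^2)^n$ choices in total.

4. **The splitting pairs $(u,T)$ for which $H$ has an edge directed from $u$ into $T$.** Given the partition, there are at most $|H|$ candidate pairs, of which at most $N$ are chosen. This gives at most $(e|H|/N)^N$ choices.

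5. **For each pair in item 4, the labels of the edges from $u$ into $T$.** Suppose there are $h$ such edges. Their labels are given by restricting a member of $\mathcal Z(T)$ to their $h$ heads, so Lemma 11 leaves at most $2h^2$ choices. If there are $j\le N$ pairs, their values of $h$ sum to at most $|H|$. By the AM–GM inequality, the total number of choices is at most $(2e|H|/j)^{2j}\le(2e|H|/N)^{2N}$.

If $u$ does not split $T$, item 3 gives the label of every edge from $u$ into $T$. The data therefore determine the labelling, and
$$2^{|H|}\le e^{CN}\,(2e|H|/N)^{3N}.$$
Taking logarithms and dividing by $N$ shows that $|H|/N$ is bounded. ∎

## D. Proof of Theorem 5

### D.1 Changing distances independently

**Lemma 13.** *Let $0<\varepsilon\le1/2$ and $0<r\le\ell\le1$. Let $(\Gamma_e)_{e\in H}$ be finitely many geodesic segments in $\mathbb H^D$. Suppose that each $\Gamma_e$ contains a subsegment $I_e$ of length $\ell$ at distance more than $2r$ from every other $\Gamma_{e'}$. Then there is $\Delta$ with $c(\varepsilon,D)\,r^2\ell\le\Delta\le1/4$ such that, for every $H'\subset H$, some smooth complete metric has the following properties.*

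- *It has $|\sec+1|\le\varepsilon$.*
- *It dominates the hyperbolic metric, and equals it outside the $r$-neighbourhoods of the $I_e$.*
- *Every $\Gamma_e$ is a minimizing geodesic. Its length has increased by exactly $\Delta$ if $e\in H'$, and is unchanged otherwise.*

*Proof.* Fix smooth $[0,1]$-valued functions $\chi_1$ and $\chi_2$. Let $\chi_1$ be nonzero and supported in $(0,1)$. Let $\chi_2$ equal $1$ near $0$ and vanish on $[1,\infty)$.

Let $\varrho$ be the distance to the line containing $I_e$, and let $t$ be the arclength coordinate of the nearest point of that line, with $I_e$ corresponding to $[0,\ell]$. Put
$$\varphi_e=ar^2\chi_1(t/\ell)\,\chi_2(\varrho^2/r^2),\qquad\varphi=\sum_{e\in H'}\varphi_e ,$$
and multiply the metric tensor by $e^{2\varphi}$.

The supports of the $\varphi_e$ are disjoint, so $|\varphi|+|\nabla\varphi|+|\nabla^2\varphi|\le Ca$. The new curvature of the plane spanned by hyperbolically orthonormal vectors $X,Y$ is
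$$e^{-2\varphi}\Big(-1-\nabla^2\varphi(X,X)-\nabla^2\varphi(Y,Y)+(X\varphi)^2+(Y\varphi)^2-|\nabla\varphi|^2\Big).$$
This is within $\varepsilon$ of $-1$ for small $a=a(\varepsilon,D)$. In particular, the new manifold is a Hadamard manifold.

Along each $\Gamma_e$, the gradient $\nabla\varphi$ is tangent to $\Gamma_e$. So $\Gamma_e$ remains a geodesic up to parametrization, and it is therefore minimizing. For $e\in H'$, its length grows by $\Delta=\ell\int_0^1(e^{ar^2\chi_1(s)}-1)\,ds$. The other segments miss the support of $\varphi$. ∎

### D.2 Proof of part (i)

**Step 1: incidences.** We construct a bipartite graph $H$ on at most $n$ vertices. Its left vertices carry data $(s_i,\alpha_i)\in\mathbb R^m\times\mathbb R$, and its right vertices carry data $(s'_j,\beta_j)\in\mathbb R^m\times\mathbb R$. We require that the $s_i$ be distinct, that the $s'_j$ be distinct, and that
$$\alpha_i+\beta_j=\langle s_i,s'_j\rangle\qquad\text{for every edge }ij\in H.\tag{8}$$

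For $m\ge2$, take $s_i=(i,0,\dots,0)$, $s'_j=(0,j,0,\dots,0)$ and $\alpha_i=\beta_j=0$, for $i,j\le n/2$. The complete bipartite graph satisfies (8).

For $m=1$, equation (8) says that the point $(s_i,\alpha_i)$ lies on the line $y=s'_jx-\beta_j$. We use Elekes's standard configuration with $k=\lfloor(n/3)^{1/3}\rfloor$. The points are $\{1,\dots,k\}\times\{1,\dots,2k^2\}$, and the lines are $y=ax+b$ for integers $1\le a\le k$ and $1\le b\le k^2$. There are $3k^3$ objects and $k^4$ incidences. A generic projective transformation makes the abscissae distinct and the slopes finite and distinct.

**Step 2: almost equal distances.** In this step and the next, constants may depend on the configuration, but not on the small parameter $\delta$. In the hyperboloid model, use the coordinates
$$p(t,z)=\Big(\sqrt{1+|z|^2}\cosh t,\ \sqrt{1+|z|^2}\sinh t,\ z\Big),\qquad(t,z)\in\mathbb R\times\mathbb R^m.$$
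Then
$$\cosh d\big(p(t,z),p(t',z')\big)=\sqrt{1+|z|^2}\sqrt{1+|z'|^2}\,\cosh(t-t')-\langle z,z'\rangle .$$
Define $a_i$ and $b_j$ by
$$\alpha_i=a_i\sinh1+\tfrac12|s_i|^2\cosh1,\qquad\beta_j=b_j\sinh1+\tfrac12|s'_j|^2\cosh1 .$$
Place the vertices at $x_i=p(-\delta^2a_i,\delta s_i)$ and $y_j=p(1+\delta^2b_j,\delta s'_j)$. Expanding in $\delta$ gives
$$\cosh d(x_i,y_j)=\cosh1+\delta^2\big(\alpha_i+\beta_j-\langle s_i,s'_j\rangle\big)+O(\delta^4).$$
By (8), every edge $e=ij$ has length $d_e=1+O(\delta^4)$.

**Step 3: separated geodesics.** The segment from $x_i$ to $y_j$ is
$$\Gamma_e(\tau)=\frac{\sinh((1-\tau)d_e)\,x_i+\sinh(\tau d_e)\,y_j}{\sinh d_e},\qquad0\le\tau\le1 .$$
Its coordinates $(t,z)$ are $(\tau,\delta J_e(\tau))+O(\delta^2)$, where
$$J_e(\tau)=\frac{\sinh(1-\tau)\,s_i+\sinh(\tau)\,s'_j}{\sinh1}.$$
Distinct edges have distinct pairs $(s_i,s_j')$, and $\sinh(1-\tau)/\sinh\tau$ is injective. Hence two of the functions $J_e$ agree at no more than one point of $(0,1)$. Choose a closed interval $I\subset(0,1)$ of positive length on which no two agree.

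Let $\tau\in I$ and $e'\ne e$. Then $\Gamma_e(\tau)$ is at distance at least $c\delta$ from every point $\Gamma_{e'}(\tau')$. If $|\tau-\tau'|\ge\delta$, this follows from the $t$-coordinate, and otherwise from the $z$-coordinate.

Lemma 13 now applies for any fixed $\varepsilon$, with $\ell$ independent of $\delta$ and $r$ of order $\delta$. It gives $\Delta\ge c\delta^2$. Fix $\delta$ so small that $|d_e-1|\le\Delta/4$ for every edge.

Multiply all lengths by any $\lambda\ge\max\{2,4/\Delta\}$, and set $\theta=\lambda(1+\Delta/2)$. The edges of $H'$ then have length at least $\theta+1$, and the other edges have length at most $\theta-1$. So $H$ is $1$-shattered, using one metric for each $H'$.

**Step 4: one manifold for all instances.** For each $n$, choose an admissible factor $\lambda_n$, nondecreasing in $n$. Choose a smooth nondecreasing function $g:\mathbb R\to(0,1/2]$ with $g'\le1/2$ that equals $1/\lambda_n$ on a sufficiently long interval $Q_n$, where the $Q_n$ are disjoint and move towards $-\infty$. On $\mathbb R\times\mathbb R^m$, consider the complete metric
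$$dt^2+\exp\Big(2\int_0^tg\Big)\,|dx|^2 .$$
Its sectional curvatures lie between $-g^2-g'$ and $-g^2$, hence in $[-1,0)$.

The slab $Q_n\times\mathbb R^m$ is isometric to the region between two concentric horospheres in $\mathbb H^D$, rescaled by $\lambda_n$. If $Q_n$ is long enough, the slab contains arbitrarily many disjoint balls, each large enough to hold the rescaled segments and their neighbourhoods. Use one ball for each subset $H'$, and make the corresponding conformal change inside it.

These changes are locally finite and only increase the metric. Inside the balls, the curvature lies in $[-2/\lambda_n^2,0)$. The result is therefore a Hadamard manifold $M^*$ with $-1\le\sec<0$. All the segments are geodesics of $M^*$, so their lengths are distances in $M^*$. ∎

### D.3 Proof of part (ii)

Work in the upper half-space model $\mathbb R^m\times(0,\infty)$. Take two balls of radius $1/100$ in $\mathbb R^m$ whose centres are at distance $2$. For $N=Ck^{1/m}$, they contain $(1/N)$-separated sets $A$ and $B$ of $k$ points each.

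The geodesic from $a\in A$ to $b\in B$ is a semicircle. At a small height $t$, its branch near $a$ has horizontal position $a+\Psi_t(b-a)$, where
$$\Psi_t(x)=\frac{|x|-\sqrt{|x|^2-4t^2}}{2}\cdot\frac{x}{|x|}=t^2\Big(\frac x{|x|^2}+O(t^2)\Big).$$
The expansion holds in $C^1$ on a ball of radius $1/50$ containing all the differences $b-a$. Inversion is bi-Lipschitz on that ball, so for small $t$,
$$|\Psi_t(x)|\le t^2,\qquad|\Psi_t(x)-\Psi_t(x')|\ge ct^2|x-x'| .$$

Put $t_1=c_1N^{-1/2}$ with $c_1$ small, and consider heights $t\in[t_1,4t_1]$. Branches starting at different points of $A$ are at least $1/N-32t_1^2\ge1/(2N)$ apart horizontally. Distinct branches starting at the same point are at least $ct_1^2/N$ apart. Each branch is a $1$-Lipschitz graph over $t$, and the branches near $B$ are at distance at least $1$.

Hence the part of each branch near $A$ between heights $2t_1$ and $3t_1$ is at Euclidean distance at least $ct_1^2/N$ from every other semicircle. Its hyperbolic distance from them is at least $ct_1/N\ge cN^{-3/2}$. Its hyperbolic length is at least $\log(3/2)>1/3$.

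Place the vertices at $(a,t_0)$ and $(b,t_0)$. As $t_0\to0$, the segments joining them converge to the semicircles, so the separation persists for small $t_0$. Their lengths are $2\log(|a-b|/t_0)+o(1)$, which is within $1/4$ of $\theta_0=2\log(2/t_0)$.

Take $\lfloor n/(2k)\rfloor$ distant horizontal translates of this configuration. Together they have at least $nk/4$ edges. Apply Lemma 13 with $\ell=1/3$, with $r$ of order $N^{-3/2}$, and with $\varepsilon$ satisfying $(1+\varepsilon)/(1-\varepsilon)\le\kappa^2$. It gives $cN^{-3}\le\Delta\le1/4$.

Finally, multiply all lengths by $\sqrt{1-\varepsilon}$, which puts the curvature in $[-\kappa^2,-1]$, and take $\theta=\sqrt{1-\varepsilon}\,\theta_0\ge2$. No edge is clipped. The edge set is therefore exactly $\gamma$-shattered with
$$\gamma=\tfrac12\sqrt{1-\varepsilon}\,\Delta\ge ck^{-3/m}.\qquad\blacksquare$$
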